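# How Many Fixed Points Does a Directional Fiber Find? A Square-Root Law for Weakly Coupled Networks With Random Stimuli

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how the number of fixed points located by a directional fiber grows with network size, and answer the question for a class of tanh networks with exactly $3^N$ fixed points. The $N$ neurons are identical and bistable, receive small independent random stimuli, and are coupled by arbitrary fixed weights of magnitude at most $\epsilon/N$, where $\epsilon$ is a small constant. With high probability, a uniformly random direction locates $\exp(N^{1/2+o(1)})$ fixed points. Suitable directions spread over $O(N)$ binary orders of magnitude locate all $3^N$, and a nearly linear spread is necessary if the direction is chosen without knowing the stimuli. For couplings of order $1/N$ with bounded rank and bounded factors, we show, without assuming weakness, that every component of a random fiber typically carries only subexponentially many activity patterns. The proofs treat traversal as a hysteresis process.**

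***Index Terms*— Directional fibers, fixed points, hysteresis, metric entropy, recurrent neural networks.**

## I. Introduction

A recurrent neural network can have exponentially many fixed points, so a basic measure of a solver is how many of them it returns. Katz and Reggia [1] proposed to collect fixed points by following a *directional fiber*, the curve of states whose update is parallel to a chosen vector $c$. All fixed points lie on this curve, but a traversal sees only one of its components. Their experiments draw $c$ uniformly from the sphere, and they raise the possibility that such a choice finds a large share of the fixed points.

Earlier work on these curves, also known as Newton trajectories, concentrates on whether they are connected [1]–[3]. We ask a quantitative question. *How does the number of fixed points found grow with the size of the network, and what feature of $c$ controls it?* We study networks of bistable neurons, where the total is known to be $3^N$ under weak coupling (see, e.g., [4]).

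The closest earlier results come from hysteresis. For $N$ *noninteracting* two-state switches driven by one field, Terzi and Mungan [5] showed that the reachable states are equinumerous with the increasing subsequences of a permutation, and Ferrari, Mungan, and Terzi [6] gave a bijection. For a uniformly random permutation the mean count is $\exp((2+o(1))\sqrt N)$ [7]. This analysis rests on exact return-point memory, a property that survives ferromagnetic interactions [8] but can fail for general ones [9]. We know of no comparable count for interacting elements.

Here, we first relate directional fibers to this model and obtain an exact formula for uncoupled neurons, including unstable fixed points. Our main result is that the exponent $1/2$ persists under dense coupling of arbitrary signs and arbitrary rank, with small but nonvanishing total strength. Next, we show that an exponential count requires a direction of very large dynamic range, and that a suitable such direction finds everything. Finally, we prove a subexponential bound for low-rank coupling of any constant strength.

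Our asymptotic upper bounds need a random constant stimulus, and they concern directions chosen independently of it. External stimuli are proposed as an extension in [1]. We make no claim about the stimulus-free ensemble tested there.

## II. Theoretical Groundwork

### A. Notation

We write $\sigma$ for $\tanh$, applied coordinatewise, and $\|\cdot\|$ for the supremum norm of a vector or function. The network size is $N\ge2$. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on the parameters $w$ and $\delta$ introduced next.

### B. Neural Network Model

The update rule is $v\mapsto\sigma(Wv+h)$, where $h\in\mathbb R^N$ is a constant stimulus. Fixed points are the zeros of

$$f(v)=\sigma(Wv+h)-v,\qquad W=wI+J. \tag{1}$$

Here $w>1$ is a fixed self-weight and $J$ is the coupling matrix.

Let $\psi(u)=u-w\sigma(u)$, and let $u_*>0$ solve $w\sigma'(u_*)=1$. The odd function $\psi$ decreases on $[-u_*,u_*]$ and increases elsewhere. Put $\theta=\psi(-u_*)>0$.

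We always assume $\|h\|\le\theta/4$. A *random stimulus* has independent entries, uniform on $[-\delta,\delta]$, where $0<\delta\le\theta/4$. The matrix $J$ is never random. The network is *weakly coupled* if

$$\sum_j|J_{ij}|\le\epsilon\quad\text{for all } i, \tag{2}$$

where $\epsilon=\epsilon(w,\delta)>0$ is a sufficiently small constant. In particular, $\epsilon\le\delta/2\le\theta/8$. The constants $C$ do not depend on $\epsilon$.

### C. Yield of a Directional Fiber

Following [1], the directional fiber of $c$ is $\Gamma^{(c)}=\{(v,\alpha):f(v)=\alpha c\}$. The direction is *regular* if $[Df,-c]$ has full rank throughout the fiber, which is then a 1-D manifold. If $Df$ is invertible at every fixed point, almost every direction is regular [1, Props. 1 and 2].

Put $b=-Wc$. As in [1], we require every $b_i\ne0$. The substitution $u=Wv+h$, with inverse $v=\sigma(u)-\alpha c$, turns the fiber into the solution set of

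$$\psi(u_i)=y_i,\qquad y_i=h_i+z_i,\qquad z_i=\alpha b_i+\phi_i,\qquad \phi=J\sigma(u). \tag{3}$$

Neuron $i$ is *low* if $u_i<-u_*$, *high* if $u_i>u_*$, and *middle* otherwise. The list of these $N$ states is the *pattern* of the point. A neuron is high whenever $y_i>\theta$ and low whenever $y_i<-\theta$. Along a path, it can enter or leave the low state only when $y_i=\theta$, and the high state only when $y_i=-\theta$.

*Proposition 1:* A weakly coupled network has exactly one fixed point with each of the $3^N$ patterns. At each, $Df$ is invertible, and the number of unstable directions equals the number of middle neurons. For $|\alpha|\ge2\theta/\min_i|b_i|$, the fiber consists of two rays, with one point for each $\alpha$. If $c$ is regular, these rays are the ends of a single arc, which contains the origin when $h=\mathbf 0$.

*Definition 1:* In a weakly coupled network, the *principal component* $\Gamma_0$ is the path component containing the ray $\alpha\to-\infty$. The *yield* $Y$ is the number of fixed points on $\Gamma_0$.

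When $h=\mathbf 0$, the yield counts the output of the routine TRAVERSE of [1], run to completion. With a stimulus, the origin is no longer available as a starting point, and the ray takes its place.

*Definition 2:* The *spread* of a direction is $T=1+\log_2(\max_i|b_i|/\min_i|b_i|)$.

### D. Traversal as Hysteresis

For a continuous signal $z:[0,1]\to\mathbb R$ and $\rho\ge0$, the classical *play operator* [10] is

$$\mathcal P_\rho[z](t)=\max_{0\le s\le t}\ \min\Big\{z(s)-\rho,\ \min_{[s,t]}z+\rho\Big\}. \tag{4}$$

Its output $p$ starts at $z(0)-\rho$ and moves only as needed to stay within $\rho$ of $z$. If $z$ is nondecreasing or nonincreasing on $[t_0,t]$, then, respectively,

$$p(t)=\max\{p(t_0),z(t)-\rho\}\quad\text{or}\quad p(t)=\min\{p(t_0),z(t)+\rho\}. \tag{5}$$

By (4), the output is 1-Lipschitz in $\rho$ and in $z$.

Let $\chi(z)=\operatorname{sign}(z)\min\{\max(|z|-\theta/2,0),\theta\}$. This function discards the input ranges in which no neuron can switch. Along any path in the fiber, define

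$$p_i=\mathcal P_{\theta/2}[\chi(z_i)],\qquad \tilde p_i=-\mathcal P_{\theta/2}[-\chi(z_i)].$$

The next lemma adapts the standard relation between switches and play operators [10] to paths that use the middle branch. It does not require weak coupling.

*Lemma 1:*

(a) If $h_i+p_i(t)>0$, neuron $i$ is high at time $t$. If $h_i+\tilde p_i(t)<0$, it is low.

(b) If $h_i+p_i(t)<0$ and the neuron starts low, it is low at time $t$.

(c) If $h_i+p_i(t)<0<h_i+\tilde p_i(t)$, the neuron is still in its initial state.

The lemma lets us count patterns by counting the possible outputs of play operators, however long the path is. It is proved, along with the three propositions, in Appendix A.

## III. Application to Recurrent Neural Networks

### A. Uncoupled Networks

When $J=0$, neuron $i$ can be middle only on the interval $I_i=\{\alpha:|h_i+\alpha b_i|\le\theta\}$. Call a set of neurons, possibly empty, *nested* if their intervals are totally ordered by inclusion.

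*Proposition 2:* Let $J=0$, and suppose the $2N$ endpoints of the intervals $I_i$ are distinct. If $Y_k$ counts the fixed points on $\Gamma_0$ with $k$ unstable directions, then

$$\sum_kY_k\,q^k=\sum_{A\text{ nested}}(1+q)^{|A|}. \tag{6}$$

Setting $q=0$ shows that the number of attractors found equals the count of reachable states in [5]. If $h=\mathbf 0$, the intervals are symmetric, every set is nested, and $Y=3^N$. Thus almost every direction solves the diagonal example of [1] completely, when its self-weights are equal. A stimulus shifts the intervals and destroys this nesting.

### B. Random Directions

With coupling, the interval of each neuron depends on all the others, and (6) no longer applies. The growth rate can still be determined.

*Theorem 1 (Square-Root Law):* Suppose $|J_{ij}|\le\epsilon/N$ for all $i,j$. Let $h$ be a random stimulus, and let $c$ be independent of $h$ and uniform on the unit sphere. With probability tending to $1$ as $N\to\infty$, uniformly in $J$,

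$$\frac{\sqrt N}{C\log^{3/2}N}\ \le\ \log Y\ \le\ C\sqrt N\log^{3/2}N. \tag{7}$$

A random direction therefore finds superpolynomially many fixed points, but only an exponentially small fraction of the $3^N$ fixed points or of the $2^N$ attractors.

The exponent comes from a balance. Recording the relevant history of $\alpha$ to accuracy $\tau$ takes about $1/\tau$ bits and leaves about $N\tau$ neurons undecided. The sum is smallest at $\tau=N^{-1/2}$. The main work, in Appendices C and D, is to show that the recurrent input $\phi$ is determined to this accuracy by the same record, with no accumulation of error along the traversal.

### C. Sensitivity to the Direction

The upper bound extends to arbitrary directions and to sparser coupling.

*Theorem 2:* Suppose the network is weakly coupled and $|J_{ij}|\le\epsilon/d$, where $1\le d\le N$. Fix a direction of spread $T$, which may depend on $W$, and let $h$ be a random stimulus. With probability at least $1-3/N$,

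$$\log Y\le CN\sqrt{T/d}\,\log N. \tag{8}$$

For $d=N$, an exponential yield thus requires a spread of order at least $N/\log^2N$, whereas a uniform direction typically has spread $O(\log N)$. The next result shows that this threshold is correct up to the logarithms. Its geometric scaling is in the spirit of the Klee–Minty construction [11].

*Proposition 3:* In a weakly coupled network, every regular direction with $|b_{i+1}|\ge4|b_i|$ for all $i<N$ has $Y=3^N$.

For example, choose each $b_i$ uniformly in $[8^i,2\cdot8^i]$ and set $c=-W^{-1}b$. This direction is almost surely regular, has spread $O(N)$, and uses no knowledge of $h$.

### D. Low-Rank Coupling of Any Strength

A common model of structured connectivity [12] is

$$J_{ij}=\mu_i^T\nu_j/N,\qquad \mu_i,\nu_j\in[-\lambda,\lambda]^r. \tag{9}$$

We allow any fixed $\lambda$ and $r\ge0$. Proposition 1 may now fail, so we count patterns. Let $Y^*$ be the largest number of patterns occurring on any one path component of the fiber.

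*Theorem 3:* Assume (9), let $h$ be a random stimulus, and put $\gamma=(r+1)/(r+2)$. For a fixed direction of spread $T$,

$$\log\mathbb E\,Y^*\le C(N/\delta)^\gamma\,T^{1-\gamma}. \tag{10}$$

For an independent uniform direction, $\mathbb E\log Y^*\le C(N/\delta)^\gamma$. Here $C$ depends only on $w$, $r$, and $\lambda$.

The proof is in Appendix B. If the network is also weakly coupled, a random fiber has $3^{N-o(N)}$ components with probability tending to $1$, and no choice of starting point gives an exponential count. Since $C$ does not depend on $\delta$, the case $r=0$ also shows how fragile the diagonal example is. Any stimulus amplitude with $N\delta\to\infty$ lowers the typical yield of a uniform direction from $3^N$ to $e^{o(N)}$.

## IV. Discussion

We have determined, up to logarithmic factors in the exponent, the yield of a random directional fiber in weakly and densely coupled bistable networks with random stimuli. A direction with a modest spread distinguishes too few switching histories to reach most fixed points, while a graded direction reaches them all. This suggests drawing the magnitudes of the entries of $Wc$ on a logarithmic scale, although we have not tested how this behaves in finite precision.

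Several questions remain. We have not removed the logarithms from (7), and we do not claim that the exponent in Theorem 3 is sharp for $r\ge1$. For small $\lambda$, Theorem 1 already improves it on the principal component. Our arguments do not give the yield of a random direction in coupled networks without stimuli, or for dense random couplings of order $N^{-1/2}$.

## Appendix A: Basic Properties of the Yield

In all proofs we arrange that $b_i>0$ by replacing $u_i$ with $-u_i$ where necessary. This changes the signs of some rows and columns of $J$ and of some entries of $h$, and preserves every hypothesis.

*Proof of Proposition 1:* At $\alpha=0$ we have $|y_i|\le\theta/2$. On this interval, the three branches of $\sigma\circ\psi^{-1}$ are $C$-Lipschitz. For a given pattern, (3) therefore expresses $\sigma(u)$ as a fixed point of a self-map of $[-1,1]^N$ with Lipschitz constant $C\epsilon<1$. This gives existence and uniqueness.

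The Jacobian of the update is $\operatorname{diag}(\sigma'(u))W$. The numbers $w\sigma'(u_i)$ are positive and bounded away from $1$, and they exceed $1$ exactly for middle neurons. Gershgorin's theorem gives the claims about invertibility and stability.

If $|\alpha|\ge2\theta/\min_i b_i$, every $y_i$ has the sign of $\alpha$ and magnitude at least $3\theta/2$. The same contraction argument gives the two rays. The rest of the fiber is bounded, so for regular $c$ the component containing one ray is an arc ending in the other. When $h=\mathbf 0$, negation reverses this arc and hence fixes a point of it, which must be the origin. □

*Proof of Lemma 1:* Since $|h_i|\le\theta/4$, the numbers $y_i\mp\theta$ and $h_i+\chi(z_i)\mp\theta/2$ have the same sign. By (4), $h_i+p_i(t)\ge0$ holds exactly when

$$y_i(s)\ge\theta\ \text{ and }\ y_i\ge-\theta\text{ on }[s,t],\quad\text{for some }s\le t. \tag{11}$$

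The same equivalence holds with strict inequalities. In the strict case, the neuron is high at $s$ and cannot leave that state. This and its mirror image prove (a).

If the neuron starts low and is not low at $t$, the last time with $u_i=-u_*$ satisfies (11). This proves (b).

For (c), suppose $|y_i(s)|\ge\theta$ for some $s\le t$. The last such $s$ satisfies (11) or its mirror image, contrary to the hypothesis. So $|y_i|<\theta$ on $[0,t]$, and the state cannot change. □

*Proof of Proposition 2:* Write $I_i=[l_i,r_i]$, so that $l_i<0<r_i$. At any point of the fiber at most one $\psi'(u_i)$ vanishes, so $c$ is regular. Write $i\prec j$ if $l_i<l_j$ and $r_i<r_j$. The nested sets are the antichains of this order.

Suppose $i\prec j$, and consider the part of the fiber where $u_i\le u_*$ and $u_j\ge-u_*$. There $l_j\le\alpha\le r_i$. Equality in either defining condition would require $\alpha=l_i$ or $\alpha=r_j$, which is impossible. This part is therefore open, closed, and bounded, and it misses $\Gamma_0$.

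Hence on $\Gamma_0$, if $i$ is not high and $i\prec j$, then $j$ is low. A pattern on $\Gamma_0$ is thus determined by the antichain $A$ of minimal non-high neurons, together with the subset of $A$ that is middle. Equation (6) follows once we show $Y\ge\sum_A2^{|A|}$.

For $L<0<R$, let $F(L,R)$ be the sum of $2^{|A|}$ over nested sets whose intervals lie in $(L,R)$. Grouping by the largest interval gives

$$F(L,R)=1+2\sum_{I_i\subset(L,R)}F(l_i,r_i).$$

We show, by induction on the number of these intervals, that an arc from $\alpha=L$ to $\alpha=R$ contains at least $F(L,R)$ zeros of $\alpha$.

For $I_i\subset(L,R)$, let $s_i$ be the first time with $\alpha=r_i$, and let $t_i=\inf\{t:\alpha(t)>r_i\}$. Neuron $i$ is low before $s_i$ and high at $t_i$. In between it passes $u_*$, where $\alpha=l_i$. So $[s_i,t_i]$ consists of two arcs joining the levels $l_i$ and $r_i$, and it contains at least $2F(l_i,r_i)$ zeros. These time intervals are disjoint, and all come after the first zero. This completes the induction. Applying the claim to a long subarc of $\Gamma_0$ finishes the proof. □

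*Proof of Proposition 3:* Set $b_{N+1}=4b_N$. Call a subarc of $\Gamma_0$ an *$i$-arc* if $\alpha\le-2\theta/b_i$ at one end and $\alpha\ge2\theta/b_i$ at the other. A $1$-arc exists by Proposition 1.

Along an $i$-arc, neuron $i$ goes from low to high, so it passes $-u_*$ and later $u_*$. At these points $y_i=\theta$ and $y_i=-\theta$, respectively. Since $|h_i+\phi_i|\le\theta/2$, the equation $y_i=\pm\theta$ forces $\pm\alpha\ge\theta/(2b_i)\ge2\theta/b_{i+1}$. The two points therefore cut the arc into three $(i+1)$-arcs. We obtain $3^N$ arcs with disjoint interiors, each having an interior zero of $\alpha$. □

## Appendix B: Low-Rank Coupling

We use the Kolmogorov–Tikhomirov bound [13, Sec. 2.7]. The functions on a fixed box in $\mathbb R^m$ that are bounded by $L$ and $L$-Lipschitz have a $\tau$-net, in the supremum norm, of size at most $\exp(C\tau^{-m})$. Here $C$ depends on $L$ and the box.

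*Proof of Theorem 3:* Let $n_k$ count the neurons with $2^k\le b_i<2^{k+1}$, and consider only those $k$ with $n_k>0$. We have $\phi_i=\mu_i^T\kappa$, where $\kappa=N^{-1}\sum_j\nu_j\sigma(u_j)\in[-\lambda,\lambda]^r$. For any path in the fiber and any time $t$, consider the function

$$(x,\mu)\mapsto\mathcal P_{\theta/2}\big[\chi(2^kx\alpha+\mu^T\kappa)\big](t)$$

on $[1,2]\times[-\lambda,\lambda]^r$. Its value at $(2^{-k}b_i,\mu_i)$ is $p_i(t)$. It is bounded by $C$. It is also $C$-Lipschitz, because $|2^k\alpha|\le C$ wherever $\chi'\ne0$. The same holds for the corresponding function giving $\tilde p_i(t)$.

For each $k$, fix a net of radius $\tau_k=(\delta/n_k)^{1/(r+2)}$ for this class of functions. The nets do not depend on $h$. A *code* is a choice of two net elements for each $k$, and it supplies approximations to all $p_i(t)$ and $\tilde p_i(t)$. There are at most $\exp(C\sum_k\tau_k^{-(r+1)})$ codes.

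Given a code, call a neuron of group $k$ *undecided* if $-h_i$ is within $\tau_k$ of either approximation. These events are independent, each with probability at most $2\tau_k/\delta$. Their number $U$ therefore satisfies $\mathbb E\,3^U\le\exp(4\sum_kn_k\tau_k/\delta)$.

Fix a base point in any path component, and join it by a path to each point of that component. By Lemma 1, the base pattern and a code approximating the path's outputs determine the final state of every neuron that is not undecided. So the component carries at most $\sum_{\text{codes}}3^U$ patterns. This bound is the same for every component, and hence

$$\log\mathbb E\,Y^*\le C\sum_k(n_k/\delta)^\gamma. \tag{12}$$

At most $T+1$ groups are nonempty, so Hölder's inequality gives (10).

A uniform direction may be replaced by a standard Gaussian vector, since scaling $c$ only rescales $\alpha$. For $N\ge C$, each entry of $Wc$ is then Gaussian with standard deviation in $[w/2,2w]$, so $\mathbb E\,n_k\le CN2^{-|k|}$. Applying Jensen's inequality to the logarithm and to each $n_k^\gamma$ in (12) gives the second claim. For $N<C$, it follows from $Y^*\le3^N$. □

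## Appendix C: Upper Bound for Weak Coupling

Let $J$ be as in Theorem 2. For later use, we allow the $b_i$ to be independent random variables in $[2^{-T},1]$, independent of $h$. A fixed direction of spread $T$, rescaled, is a special case. Put

$$\eta=C_0\sqrt{T/d}\,\log N,$$

where $C_0=C_0(w,\delta)$ is large. We assume $\eta\le1$, since otherwise (8) follows from $Y\le3^N$. In particular, $T\le d$.

### A. Memory Curves

Put $a=\operatorname{arsinh}\alpha$ and $\bar a=1+\operatorname{arsinh}(2^{T+1}\theta)\le CT$. A path in the fiber is *admissible* if it starts at $a=-\bar a$, where all neurons are low, and keeps $|a|\le\bar a$. By Proposition 1, every fixed point on $\Gamma_0$ lies on an admissible path.

The *memory curve* at time $t$ is $\pi_t(\rho)=\mathcal P_\rho[a](t)$. It belongs to the space $\Lambda$ of 1-Lipschitz functions $\pi$ on $[0,\infty)$ for which $\pi(\rho)+\rho$ is bounded. By (4), $\pi_t(0)=a(t)$ and

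$$a(t)\le\pi_t(\rho)+\rho\le\max_{[0,t]}a. \tag{13}$$

On an admissible path, the upper bound is attained for all $\rho\ge\bar a$. So $\pi_t$ lies in the set $\Lambda_0$ of curves in $\Lambda$ that have $|\pi(0)|\le\bar a$ and slope $-1$ beyond $\bar a$. Rounding on a grid shows that $\Lambda_0$ has a $\tau$-net of size at most $\exp(CT/\tau)$ for $0<\tau\le1$.

Write $\pi\preceq\pi'$ if $\|\pi'-\pi\|=\pi'(0)-\pi(0)$. Call $S:\Lambda\to\mathbb R$ *monotone* if $\pi\preceq\pi'$ implies $S(\pi)\le S(\pi')$.

Let $\pi^{\uparrow\rho}$ and $\pi^{\downarrow\rho}$ be the curves that agree with $\pi$ on $[\rho,\infty)$ and have slope $-1$ and $+1$, respectively, on $[0,\rho]$. Since $\pi$ is 1-Lipschitz, $\rho\le\rho'$ implies $\pi^{\uparrow\rho}\preceq\pi^{\uparrow\rho'}$ and $\pi^{\downarrow\rho'}\preceq\pi^{\downarrow\rho}$. Define

$$\hat S(\pi)=\sup_{\rho\ge0}\ \min\big\{S(\pi^{\uparrow\rho})-\theta/2,\ S(\pi^{\downarrow\rho})+\theta/2\big\}. \tag{14}$$

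If $S$ is $L$-Lipschitz, so is $\hat S$. Also, $\|\hat S-\hat S'\|\le\|S-S'\|$. The next lemma is a composition rule of a kind familiar in hysteresis theory [10].

*Lemma 2:* If $S$ is Lipschitz and monotone, then $\mathcal P_{\theta/2}[s\mapsto S(\pi_s)](t)=\hat S(\pi_t)$ for every continuous $a$.

*Proof:* Both sides are continuous in $a$, so we may take $a$ piecewise monotone. They agree at $t=0$. On each monotone piece, $S(\pi_t)$ moves in the same direction as $a$. It therefore suffices to verify (5) for $\hat S$. Let $\pi$ and $\pi'$ be the curves at the start of a piece and at a later time in it.

Suppose $a$ increases. By (5), $\pi'$ has slope $-1$ up to some $\rho_1\le\infty$ and agrees with $\pi$ from there on. The terms of (14) with $\rho\ge\rho_1$ are unchanged. For $\rho<\rho_1$, we have $\pi^{\uparrow\rho}\preceq\pi'=\pi'^{\uparrow\rho}$. So both the old and the new term are at most $S(\pi')-\theta/2$, which is the new term at $\rho=0$. Hence $\hat S(\pi')=\max\{\hat S(\pi),S(\pi')-\theta/2\}$.

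Suppose $a$ decreases. Then $\pi'=\pi^{\downarrow\rho_1}$ for some finite $\rho_1$. The terms with $\rho\ge\rho_1$ are unchanged and are at most $S(\pi')+\theta/2$. For $\rho\le\rho_1$, we have $\pi'^{\downarrow\rho}=\pi'$ and $\pi^{\uparrow\rho},\pi'^{\uparrow\rho}\preceq\pi^{\uparrow\rho_1}$. So the term at $\rho_1$ bounds both the new term at $\rho$ and the minimum of the old term with $S(\pi')+\theta/2$. Hence $\hat S(\pi')=\min\{\hat S(\pi),S(\pi')+\theta/2\}$. □

### B. A Deterministic Recurrent Input

For $y\ge-\theta$, let $V_+(y)=\sigma(u)$, where $u\ge u_*$ solves $\psi(u)=y$. Extend $V_+$ continuously as a constant to $y<-\theta$, and set $V_-(y)=-V_+(-y)$. Both functions are nondecreasing, and $V_-(y_j)\le\sigma(u_j)\le V_+(y_j)$ on the fiber.

Let $\mathcal F$ be the set of maps $\Phi:\Lambda\to\mathbb R^N$ whose coordinates are bounded by $\theta/8$ and are $\theta/8$-Lipschitz. It is complete in the supremum norm. Given $\Phi\in\mathcal F$, define

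$$Z_j(\pi)=b_j\sinh\pi(0)+\Phi_j(\pi),\qquad S_j=\chi\circ Z_j,$$

$$M_j(\pi,s)=V_\pm\big(h_j+\sinh(\operatorname{arsinh}Z_j(\pi)+s)\big),$$

where the sign is $+$ exactly when $h_j+\hat S_j(\pi)+s>0$. Thus $M_j(\pi,0)$ is the activity predicted by $\Phi$, and $s\in\mathbb R$ is a tolerance. Each $M_j$ is random only through $(b_j,h_j)$.

*Lemma 3:* Each $S_j$ is monotone and $C$-Lipschitz, and

$$M_j(\pi',s')\le M_j(\pi,s)\quad\text{if } s-s'\ge C\|\pi-\pi'\|, \tag{15}$$

$$\mathbb E[M_j(\pi,s)-M_j(\pi,s')]\le C(s-s')\quad\text{if } s\ge s'. \tag{16}$$

Moreover, there is a nonrandom $\Phi\in\mathcal F$ with

$$\Phi(\pi)=J\,\mathbb E M(\pi,0)\quad\text{for all }\pi\in\Lambda. \tag{17}$$

It is bounded by $\epsilon$ and is $C\epsilon$-Lipschitz.

*Proof:* The function $g=b_j\sinh$ satisfies $|g|\le g'\le1+|g|$. Suppose $\pi\preceq\pi'$ but $Z_j(\pi)>Z_j(\pi')$. Then

$$g(\pi'(0))-g(\pi(0))<\tfrac\theta8\min\{2,\ \pi'(0)-\pi(0)\}.$$

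By the mean value theorem, $|g|\le g'<\theta/8$ at some intermediate point. So $|g|<3\theta/8$ at both endpoints, both values of $Z_j$ lie in $(-\theta/2,\theta/2)$, and both values of $S_j$ vanish. Thus $S_j$ is monotone.

The bound $g'\le1+|g|$ shows that $S_j$ and $\operatorname{arsinh}Z_j$ are $C$-Lipschitz. So is $\hat S_j$, and (15) follows.

For (16), condition on $b_j$. The choice of sign differs between $s'$ and $s$ with probability at most $(s-s')/(2\delta)$. Also,

$$\frac{d}{dz}\mathbb E V_\pm(h_j+z)=\frac{V_\pm(z+\delta)-V_\pm(z-\delta)}{2\delta}\le Ce^{-|z|}.$$

Both expectations are therefore $C$-Lipschitz in $\operatorname{arsinh}z$, which proves (16).

By (2), (15), and (16), the right side of (17) is bounded by $\epsilon$ and is $C\epsilon$-Lipschitz in $\pi$. It therefore belongs to $\mathcal F$. If $\Phi$ changes by at most $\Delta$, the new $M_j(\pi,0)$ lies between the old $M_j(\pi,-\Delta)$ and $M_j(\pi,\Delta)$. The right side of (17) then changes by at most $C\epsilon\Delta$, so the contraction principle applies. □

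From now on, $\Phi$ is the solution of (17).

### C. Tracking Along the Fiber

*Lemma 4:* With probability at least $1-2/N$, every admissible path satisfies, for all $t$ and $j$,

$$|\phi_j(t)-\Phi_j(\pi_t)|\le\eta,\qquad |p_j(t)-\hat S_j(\pi_t)|\le\eta. \tag{18}$$

*Proof:* We first prove a uniform law of large numbers by chaining with brackets (cf. [13]). Fix weights with $\sum_j|\omega_j|\le1$ and $|\omega_j|\le1/d$. For $\xi=(\pi,s)\in\Lambda_0\times[-1,1]$, put

$$X(\xi)=\sum_j\omega_j\big(M_j(\xi)-\mathbb EM_j(\xi)\big).$$

We claim that $\sup_\xi|X(\xi)|\le\eta$ with probability at least $1-N^{-2}$.

For $0\le k\le K=\lceil\frac12\log_2(d/T)\rceil$, take a $2^{-k}$-net $\mathcal N_k$ of $\Lambda_0\times[-1,1]$, of size at most $\exp(CT2^k)$. Link each point of $\mathcal N_{k+1}$ to a nearest point of $\mathcal N_k$. For $\xi=(\pi,s)\in\mathcal N_k$, let

$$B_j(\xi)=M_j(\pi,s+C2^{-k})-M_j(\pi,s-C2^{-k}).$$

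By (15), $|M_j(\xi')-M_j(\xi)|\le B_j(\xi)\le2$ for all $\xi'$ within $2^{-k}$ of $\xi$. By (16), $\mathbb EB_j(\xi)\le C2^{-k}$.

Consider the values of $X$ on $\mathcal N_0$, its increments along links into $\mathcal N_k$, and the centered sums $\sum_j|\omega_j|(B_j-\mathbb EB_j)$ on $\mathcal N_K$. Assign these to levels $0$, $k$, and $K$, respectively. A quantity at level $k$ is a sum of independent centered terms bounded by $4/d$, with total variance at most $C2^{-k}/d$.

Put $x_k=C(T2^k+\log N)$. By Bernstein's inequality and a union bound, with probability at least $1-N^{-2}$, every quantity at every level $k$ has magnitude at most $C(\sqrt{2^{-k}x_k/d}+x_k/d)$. Approximating $\xi$ in $\mathcal N_K$ and following the links gives

$$|X(\xi)|\le C2^{-K}+C\sum_{k=0}^K\Big(\sqrt{2^{-k}x_k/d}+x_k/d\Big)\le C\sqrt{T/d}\,\log N.$$

This proves the claim. We apply it to the $2N$ weight vectors $(J_{ij}/\epsilon)_j$ and $(|J_{ij}|/\epsilon)_j$.

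Now fix an admissible path, and let $\Delta=\max_t\|\phi(t)-\Phi(\pi_t)\|\le2\epsilon<1$. Then $|z_j(t)-Z_j(\pi_t)|\le\Delta$, and Lemma 2 gives $|p_j(t)-\hat S_j(\pi_t)|\le\Delta$. For $\Delta<s\le1$, parts (a) and (b) of Lemma 1 imply

$$M_j(\pi_t,-s)\le\sigma(u_j(t))\le M_j(\pi_t,s).$$

The number $M_j(\pi_t,0)$ lies in the same interval. By (17), evaluated at $\pi=\pi_t$,

$$|\phi_i(t)-\Phi_i(\pi)|\le\Big|\sum_jJ_{ij}\big(M_j(\pi,0)-\mathbb EM_j(\pi,0)\big)\Big|+\sum_j|J_{ij}|\big(M_j(\pi,s)-M_j(\pi,-s)\big).$$

The claim holds for all $\pi\in\Lambda_0$ at once. Together with (16), it bounds the right side by $3\epsilon\eta+C\epsilon s$. Letting $s\downarrow\Delta$ gives $\Delta\le3\epsilon\eta+C\epsilon\Delta$. Hence $\Delta\le\eta$ for small $\epsilon$. □

*Proof of Theorem 2:* Fix an $\eta$-net of $\Lambda_0$ of size at most $\exp(CT/\eta)$. For a net point $\pi$, let $U(\pi)$ count the neurons with $|h_j+\hat S_j(\pi)|\le C\eta$. The numbers $\hat S_j(\pi)$ do not depend on $h$, so $\mathbb E\,3^{U(\pi)}\le e^{CN\eta}$.

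Suppose (18) holds, and an admissible path reaches a fixed point with a memory curve within $\eta$ of $\pi$. By Lemma 1, the state of each neuron not counted in $U(\pi)$ is determined by the sign of $h_j+\hat S_j(\pi)$. Since a pattern determines the fixed point, $Y\le\sum_\pi3^{U(\pi)}$. By Lemma 4 and Markov's inequality, with probability at least $1-3/N$,

$$\log Y\le\log N+CT/\eta+CN\eta\le CN\eta. \tag{19}$$

This is (8). □

## Appendix D: The Square-Root Law

*Proof of Theorem 1:* We proceed in four steps.

*1) Reduction and upper bound:* Take $c$ to be standard Gaussian. Before the sign normalization, $b/w$ is Gaussian with covariance $\Sigma=(I+J/w)(I+J/w)^T$. The Frobenius norm of $J$ is at most $\epsilon$, so that of $\Sigma-I$ is at most $1/2$. The density of this law relative to the standard Gaussian has second moment

$$\det\big(I-(\Sigma-I)^2\big)^{-1/2}\le2.$$

By the Cauchy–Schwarz inequality, it suffices to prove (7) when $b$ has independent standard Gaussian entries $G_i$.

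Condition on their signs and on $N^{-2}\le|G_i|\le N$ for all $i$. The latter event has probability $1-o(1)$, and the conditioning preserves independence. Normalize to $b_i=|G_i|/N$. Appendix C then applies with $d=N$ and $T=3\log_2N$, so $\eta$ is a constant multiple of $N^{-1/2}\log^{3/2}N$. The upper bound is (19).

For the lower bound, let $N$ be large and assume (18). The direction is almost surely regular. We follow the arc $\Gamma_0$ injectively from $a=-\bar a$ to $a=\bar a$, which is an admissible path.

*2) Neurons that switch at prescribed levels:* Put

$$\tau=100\eta/\theta,\qquad K=\lfloor1/\tau\rfloor,\qquad a_k=1+\operatorname{arsinh}N-k\tau\quad(0\le k\le K).$$

Let $\bar\pi(\rho)=\min\{0,a_0-\rho\}$, and set $\beta_k^+=\bar\pi^{\uparrow a_k}$ and $\beta_k^-=\bar\pi^{\downarrow a_k}$. Then $\beta_k^\pm(0)=\pm a_k$. Call neuron $i$ a *$k$-driver* if

$$|h_i+Z_i(\beta_k^\pm)\mp\theta|\le\eta\quad\text{for both signs}.$$

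This holds when $h_i$ is within $\eta/2$ of a certain nonrandom number in $[-\epsilon,\epsilon]$, and $b_i\sinh a_k$ is within $\eta/2$ of a certain nonrandom number in $[\theta-\epsilon,\theta+\epsilon]$. We have $\epsilon\le\delta/2$ and $N\le\sinh a_k\le3N$. So each neuron is independently a $k$-driver with probability at least $\eta^2/C$. Since $N\eta^2$ is of order $\log^3N$, drivers exist for all $k\le K$ with probability $1-o(1)$.

Let $i$ be a $k$-driver, fix a sign, and put $x=|a(t)\mp a_k|$. We will use the following *switching rule*. If

$$\|\pi_t-\beta_k^\pm\|\le x+3\tau \tag{20}$$

and $x\ge\tau/4$, then $y_i(t)\mp\theta$ is nonzero and has the sign of $a(t)\mp a_k$.

To prove it, write $y_i(t)\mp\theta$ as $b_i(\sinh a(t)\mp\sinh a_k)$ plus an error. Since $b_i\sinh a_k\ge\theta/2$, the main term has magnitude at least

$$\tfrac\theta2(1-e^{-x})\ge\tfrac\theta4\min\{x,1\}.$$

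By (18), (20), and Lemma 3, the error is at most $2\eta+C\epsilon\min\{x,1\}$. This is smaller than the main term, because $2\eta\le0.08\,\theta\min\{x,1\}$ and $\epsilon$ is small.

Next, consider the condition

$$|\pi_t(\rho)-\bar\pi(\rho)|\le2\tau\quad\text{for all }\rho\ge a_k. \tag{$H_k$}$$

It implies (20), with both signs, at each level $m\in\{k,k+1\}$. Indeed, the discrepancy for $\rho\ge a_m$ is at most $3\tau$. For $\rho\le a_m$, the Lipschitz property gives

$$a(t)\le\pi_t(\rho)+\rho\le a_m+3\tau,\qquad -a_m-3\tau\le\pi_t(\rho)-\rho\le a(t).$$

A *$k$-sweep* is a time interval on which $(H_k)$ holds, with $a$ within $\tau/4$ of $a_k$ at one end and within $\tau/4$ of $-a_k$ at the other. To verify $(H_k)$, we use the following consequence of (4), valid for $s\le t$:

$$\min\Big\{a(s)-\rho,\ \min_{[s,t]}a+\rho\Big\}\le\pi_t(\rho)\le\max\Big\{a(s)+\rho,\ \max_{[s,t]}a-\rho\Big\}. \tag{21}$$

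*3) A $0$-sweep exists:* Let $i$ be a $0$-driver, and let $t_0$ be the first time with $a=a_0+\tau/4$. Since $\beta_0^+(\rho)=a_0-\rho$, (13) gives (20) with the upper sign throughout $[0,t_0]$. So neuron $i$ is high at $t_0$.

Let $t_2<t_0$ be the first time with $u_i=u_*$, and let $t_1$ be the last earlier time with $u_i=-u_*$. The neuron is middle on $[t_1,t_2]$. As $y_i(t_1)=\theta$, the switching rule gives $|a(t_1)-a_0|<\tau/4$.

Within $[t_1,t_2]$, (13) and (21) give $(H_0)$ as long as $a$ has stayed at or above $-a_0-\tau/4$ since $t_1$. If $a$ reached that value, the switching rule would give $y_i<-\theta$, which is impossible for a middle neuron. So $(H_0)$ holds on all of $[t_1,t_2]$. Finally, $y_i(t_2)=-\theta$ gives $|a(t_2)+a_0|<\tau/4$. Thus $[t_1,t_2]$ is a $0$-sweep.

*4) Each $k$-sweep with $k<K$ contains two $(k+1)$-sweeps:* Suppose the sweep begins at time $s$ near $-a_k$. The other case is the mirror image, since (21) and the switching rule are symmetric and $\bar\pi=0$ on $[a_{k+1},a_k]$.

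Let $i$ be a $(k+1)$-driver. Condition (20) holds for it throughout the sweep, so it starts low and ends high. Define $t_1<t_2$ within the sweep as in step 3. Then $a(t_1)$ and $a(t_2)$ are within $\tau/4$ of $a_{k+1}$ and $-a_{k+1}$, respectively. Let $t_3$ be the first time after $t_2$ with $a=a_{k+1}-\tau/4$. It also lies in the sweep.

The neuron is not high on $[s,t_2]$. With the definition of $t_3$, this gives $a\le a_{k+1}+\tau/4$ on $[s,t_3]$. On $[t_2,t_3]$ the switching rule gives $y_i<\theta$, so the neuron is never low on $[t_1,t_3]$. Hence $a\ge-a_{k+1}-\tau/4$ there.

Apply the upper bound of (21) from $s$ and the lower bound from $t_1$. For $t\in[t_1,t_3]$ and $a_{k+1}\le\rho\le a_k$, we obtain

$$-5\tau/4\le\pi_t(\rho)\le\tau/4.$$

Together with $(H_k)$, this gives $(H_{k+1})$. So $[t_1,t_2]$ and $[t_2,t_3]$ are both $(k+1)$-sweeps.

By induction, there are $2^K$ sweeps with disjoint interiors. Each has an interior zero of $\alpha$, and these are distinct fixed points because the path is injective. Therefore

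$$\log Y\ge K\log2\ge\frac{\sqrt N}{C\log^{3/2}N}.\qquad\square$$

## References

[1] G. E. Katz and J. A. Reggia, "Using directional fibers to locate fixed points of recurrent neural networks," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, no. 8, pp. 3636–3646, 2018.

[2] F. H. Branin, Jr., "Widely convergent method for finding multiple solutions of simultaneous nonlinear equations," *IBM J. Res. Develop.*, vol. 16, no. 5, pp. 504–522, 1972.

[3] I. Diener, "On the global convergence of path-following methods to determine all solutions to a system of nonlinear equations," *Math. Program.*, vol. 39, pp. 181–188, 1987.

[4] C.-Y. Cheng, K.-H. Lin, and C.-W. Shih, "Multistability in recurrent neural networks," *SIAM J. Appl. Math.*, vol. 66, no. 4, pp. 1301–1320, 2006.

[5] M. M. Terzi and M. Mungan, "State transition graph of the Preisach model and the role of return-point memory," *Phys. Rev. E*, vol. 102, Art. no. 012122, 2020.

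[6] P. L. Ferrari, M. Mungan, and M. M. Terzi, "The Preisach graph and longest increasing subsequences," arXiv:2004.03138, 2020.

[7] V. Lifschitz and B. Pittel, "The number of increasing subsequences of the random permutation," *J. Combin. Theory A*, vol. 31, no. 1, pp. 1–20, 1981.

[8] J. P. Sethna *et al.*, "Hysteresis and hierarchies: Dynamics of disorder-driven first-order phase transformations," *Phys. Rev. Lett.*, vol. 70, pp. 3347–3350, 1993.

[9] M. van Hecke, "Profusion of transition pathways for interacting hysterons," *Phys. Rev. E*, vol. 104, Art. no. 054608, 2021.

[10] M. Brokate and J. Sprekels, *Hysteresis and Phase Transitions*. New York, NY, USA: Springer, 1996.

[11] V. Klee and G. J. Minty, "How good is the simplex algorithm?" in *Inequalities III*. New York, NY, USA: Academic, 1972, pp. 159–175.

[12] F. Mastrogiuseppe and S. Ostojic, "Linking connectivity, dynamics, and computations in low-rank recurrent neural networks," *Neuron*, vol. 99, no. 3, pp. 609–623, 2018.

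[13] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. New York, NY, USA: Springer, 1996.
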